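# On-line Learning of a Rectangle by k Rectangles in Noisy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer proved that a $d$-dimensional rectangle can be learned from equivalence queries, with rectangles as hypotheses, exactly when less than a fraction $1/(d+1)$ of the counterexamples is noisy. For unrestricted hypotheses the threshold is $1/2$. We determine the threshold for hypotheses which are unions of $k$ rectangles, up to absolute constant factors, for all $k$, all $d\ge2$ and all grid sizes $n$. It is $\Theta(\frac{\log d}{d}\log(1+\frac{k}{\log d}))$ for $k\le d$, and $\Theta(\frac{\kappa}{d}\log\frac{2d}{\kappa})$ for $d\le k=2^\kappa\le 2^d$. If $k\log k=o(\log d)$ we also find the leading constant: the threshold is $(1+o(1))k/d$. Thus two rectangles already double the tolerable noise asymptotically, while a constant fraction of noise requires exponentially many. Below the threshold the number of counterexamples is logarithmic in $n$.

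## 1 Introduction

We work in the equivalence query model [Ang88] with the notion of noise introduced by Auer [Aue93]. There are a finite domain $X$, a target class $\mathcal T\subseteq 2^X$ and a hypothesis class $\mathcal H\supseteq\mathcal T$. In round $q$ a deterministic learner proposes $H_q\in\mathcal H$. The environment returns a point $x_q$, called a counterexample (CE), and claims that $H_q$ misclassifies it. The CE is *noisy* for the target $T$ if this claim is false, that is, if $x_q\notin H_q\triangle T$.

**Definition 1.1 (Learning complexity [Aue93])** *$\mathrm{LC}(\mathcal T,\mathcal H,r)$ is the least $Q^*\le\infty$ for which some learner has the following property. Whenever it receives $Q$ CEs, at most $rQ$ of which are noisy for some $T\in\mathcal T$, we have $Q\le Q^*$.*

The noisy CEs may occur anywhere in the sequence. We ask how the set of rates $r$ with finite learning complexity grows when $\mathcal T$ is fixed and $\mathcal H$ is enlarged. Logarithms are natural unless a base is shown.

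## 2 The general case

For a probability distribution $p$ on $\mathcal T$ write $p(x)=p\{T:x\in T\}$. Call a hypothesis $H$ *$r$-safe* for $p$ if

$$p(x)\ge r\ \text{ for all }x\in H,\qquad p(x)\le 1-r\ \text{ for all }x\notin H.$$

Let $\rho(\mathcal T,\mathcal H)$ be the largest $r$ such that every $p$ has an $r$-safe hypothesis in $\mathcal H$. This number is the noise threshold.

**Theorem 2.1** *Let $\rho=\rho(\mathcal T,\mathcal H)$. If $r\ge\rho$ then $\mathrm{LC}(\mathcal T,\mathcal H,r)=\infty$. If $r<\rho$ then*

$$\mathrm{LC}(\mathcal T,\mathcal H,r)\le\frac{2\rho\log|\mathcal T|}{(\rho-r)^2}.$$

This is the weighted majority argument [LW94] together with averaging, and we claim no novelty for it. A proof is given in Section 8. The work of this paper is to estimate $\rho$.

## 3 Rectangles

Let $n,d\ge2$ and $X=\{0,\dots,n-1\}^d$. Let $\mathcal R_n^d$ be the class of axis-parallel rectangles in $X$, including the empty one. Let $\mathcal U_k$ be the class of unions of $k$ such rectangles, and set

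$$\rho_k=\rho(\mathcal R_n^d,\mathcal U_k).$$

The target is always a single rectangle.

Without noise, $O(d^2\log n)$ CEs suffice for $k=1$ [CM92]. The main theorem of [Aue93] says that $\rho_1=1/(d+1)$, and the same paper observes that no hypothesis class tolerates the rate $1/2$. Auer and Cesa-Bianchi [AC98] gave a noise-tolerant closure algorithm for general intersection-closed classes. Hanneke, Livni and Moran [HLM21] studied on-line learning with restricted hypothesis classes, giving noise-free mistake bounds and regret bounds for randomized learners. We know of no earlier estimate of $\rho_k$ for general $k$ beyond $1/(d+1)\le\rho_k\le1/2$.

Our results are the following. All constants hidden in $\Theta$ are absolute; in particular they do not depend on $n$.

**Theorem 3.1** *For all $k$ we have $\rho_k\le k/(d+k)$. For every $\varepsilon>0$ there is a $c_\varepsilon$ such that $d\ge(2k)^{c_\varepsilon k}$ implies*

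$$\rho_k\ge(1-\varepsilon)\frac kd .$$

**Theorem 3.2** *If $1\le k\le d$ then*

$$\rho_k=\Theta\left(\frac{\log d}{d}\,\log\Big(1+\frac{k}{\log d}\Big)\right).$$

**Theorem 3.3** *If $d\le k\le2^d$ and $\kappa=\log_2k$ then*

$$\rho_k=\Theta\left(\frac{\kappa}{d}\,\log\frac{2d}{\kappa}\right).$$

By monotonicity $\rho_k=\Theta(1)$ for $k\ge2^d$. So the threshold grows linearly in $k$ until $k$ is of order $\log d$, and much more slowly afterwards. With $k=d^c$ rectangles, for any fixed $c>0$, it is $\Theta_c(\log^2d/d)$. A constant rate requires $k=2^{\Omega(d)}$. For $n=2$ the theorems describe the learning of conjunctions by $k$-term DNF formulas.

Since $|\mathcal R_n^d|\le n^{2d}$, Theorem 2.1 turns each estimate into a bound on the number of CEs. For example:

**Corollary 3.4** *If $d\ge(2k)^{c_{\varepsilon/2}k}$ and $r\le(1-\varepsilon)k/d$ then*

$$\mathrm{LC}(\mathcal R_n^d,\mathcal U_k,r)\le\frac{16\,d^2\log n}{\varepsilon^2k}.$$

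**Remark 3.5** These results bound the number of CEs. We do not claim a polynomial running time.

Sections 6 and 7 build on the idea of Alon and Frankl [AF85] of taking the union of random members of a set family. Hunter, Milojević, Sudakov and Tomon [HMST24] developed this idea to find large cross-disjoint subfamilies, and their Lemma 1.11 is the closest relative of our Lemma 7.1. Their proof counts the subsets of the ground set, which on a grid would introduce a dependence on $n$. We have to avoid this dependence. We also have to treat values of $k$ that are too small for a union bound over all coordinates.

## 4 Adversary strategies (The upper bounds on $\rho_k$)

For $S\subseteq\{1,\dots,d\}$ let $T_S$ be the rectangle $\{x\in\{0,1\}^d:x_i=0\text{ for all }i\in S\}$. A random set $S$ defines a distribution $p$ on targets.

**Proposition 4.1** *Suppose that for any at most $k$ sets $C_j$ with $\Pr[S\subseteq C_j]>r$ there is a set $A$ which meets every $C_j$ and satisfies $\Pr[A\cap S\ne\emptyset]\le r$. Then $\rho_k\le r$.*

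**Proof.** Suppose that $H\in\mathcal U_k$ is $r'$-safe with $r'>r$. For each rectangle of $H$ which meets $\{0,1\}^d$, let $z^j$ be its coordinatewise largest point in $\{0,1\}^d$, and let $C_j=\{i:z^j_i=0\}$. Then $\Pr[S\subseteq C_j]=p(z^j)>r$. The indicator vector $x$ of the corresponding set $A$ lies outside $H$ and has $p(x)\ge1-r$, a contradiction. □

Let $S$ be empty with probability $k/(d+k)$, and equal to each singleton with probability $1/(d+k)$. For $r=k/(d+k)$ every $C_j$ is nonempty, and we form $A$ by taking one element from each. This proves $\rho_k\le k/(d+k)$. For $k=1$ it is the construction of [Aue93]. For larger $k$ we combine it with a product distribution.

**Lemma 4.2** *For every real $\ell>0$ and every integer $a\ge1$,*

$$\rho_k\le\max\Big\{e^{-\ell},\ \frac{4a\ell+3k2^{-a}}{d}\Big\}.$$

**Proof.** We may assume $4\ell\le d$. Split the coordinates into sets $I_1,I_2$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor\ge d/3$. Let $S$ contain each element of $I_1$ independently with probability $4\ell/d$, and one uniformly chosen element of $I_2$.

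If $\Pr[S\subseteq C_j]>e^{-\ell}$, then $C_j$ meets $I_2$ and $|I_1\setminus C_j|<d/4$. Hence each $C_j$ contains at least half of $I_1$. Choosing greedily, we find at most $a$ elements of $I_1$ which meet all but at most $k2^{-a}$ of the sets. We meet each remaining set by an element of $I_2$ and apply Proposition 4.1. □

The upper bound of Theorem 3.2 follows from $\rho_k\le k/d$ if $k\le\log d$. Otherwise it follows from the lemma with $\ell=\log d$ and $a=\lceil\log_2(k/\ell)\rceil$. For Theorem 3.3 take $\ell=\log(2d/\kappa)$ and $a=\lceil\kappa\rceil$.

It remains to prove the lower bounds. Given $p$ and $r$, call $x$ *heavy* if $p(x)>1-r$, and let $P$ be the set of heavy points. We must cover $P$ by $k$ rectangles all of whose points satisfy $p(x)\ge r$. We may always assume $P\neq\emptyset$.

## 5 A sharp bound for few rectangles (Proof of Theorem 3.1)

Fix $0<\delta\le1/10$ with $7\delta\le\varepsilon$, and set

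$$\lambda=\frac{1-7\delta}{d},\qquad r=k\lambda,\qquad K=\sum_{0\le j\le1/\delta}\delta^{-j-1},\qquad\eta=\frac{\delta}{4k^2}.$$

If $c_\varepsilon$ is large enough then

$$r\le\delta,\qquad \eta^{2Kk}-\frac{2k^2}{\delta d}\ge Kr.\tag{5.1}$$

Indeed, we then have $\eta^{2Kk}\ge d^{-1/4}$, while $2k^2/(\delta d)$ and $Kr$ are both at most $d^{-1/4}/2$.

### 5.1 Construction of the hypothesis

Fix $o\in P$. Let $G$ be the smallest rectangle containing $P$, with corners $g^-,g^+$. A *side* is one of the $2d$ pairs $(i,\pm)$, and $\bar\ell$ denotes the side opposite to $\ell$.

A rectangle $T\ni o$ with corners $t^-,t^+$ *cuts* $(i,+)$ if $t_i^+<g_i^+$, and it cuts $(i,-)$ if $t_i^->g_i^-$. All rectangles which cut a given side miss one common heavy point. So they have total probability at most $r$.

Let $\mathcal S$ be a set of rectangles containing $o$. Let $w_i^+$ be the largest integer $a\in[o_i,g_i^+]$ with $p\{T\in\mathcal S:t_i^+<a\}\le\lambda$, and define $w_i^-$ symmetrically. For a set $C$ of sides, obtain $B(C)$ from $G$ by replacing $g_i^\pm$ with $w_i^\pm$ for all $(i,\pm)\in C$.

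**Lemma 5.1** *If $p(\mathcal S)\ge1-2\delta$, then there is a set $C$ of at most $\delta d/k^2$ sides such that $p(x)\ge r$ for all $x\in B(C)$.*

The theorem follows from this lemma. Start with the set $\mathcal S$ of all rectangles containing $o$, and repeat the following two steps $k$ times.

1. Compute $w^\pm$ for the current $\mathcal S$, choose $C$ by Lemma 5.1, and add $B(C)$ to the hypothesis.
2. Delete from $\mathcal S$ all rectangles which cut a side in $C$.

Initially $p(\mathcal S)\ge1-\delta$, and each deletion removes probability at most $r|C|\le\delta/k$. So the lemma always applies.

If $x\in G\setminus B(C)$, then by the definition of $w^\pm$ the rectangles which are deleted in that round and miss $x$ have probability more than $\lambda$. Different rounds delete disjoint sets. Hence a point of $G$ outside all $k$ rectangles has $1-p(x)>k\lambda=r$ and is not heavy. The hypothesis is therefore $r$-safe.

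### 5.2 Analysis and proof of Lemma 5.1

For $T\in\mathcal S$ let $S(T)$ consist of the sides $(i,+)$ with $t_i^+<w_i^+$ and the sides $(i,-)$ with $t_i^->w_i^-$. For every side $\ell$,

$$p\{T\in\mathcal S:\ell\in S(T)\}\le\lambda\le1/d.\tag{5.2}$$

We treat the sets $S(T)$ as clauses and run a weighted form of unit propagation. It maintains a set $F$ of sides, at most one for each coordinate, starting with $F=\emptyset$. Write $\bar F=\{\bar\ell:\ell\in F\}$. A coordinate is *free* if it has no side in $F$.

In one round, compute for each side $\ell$ of a free coordinate the set

$$A(\ell)=\{T\in\mathcal S:S(T)\setminus\bar F=\{\ell\}\}.$$

Call $\ell$ *eligible* if $p(A(\ell))\ge\delta/d$. If fewer than $\delta d$ coordinates have an eligible side, stop. Otherwise add one eligible side $\ell$ of each such coordinate to $F$, and keep its set $A(\ell)$ fixed from then on. At most $1/\delta$ rounds are completed.

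**Proposition 5.2** *At the end, $A_0=\{T\in\mathcal S:S(T)\subseteq\bar F\}$ has probability at least $\delta$.*

**Proof.** We bound the other rectangles of $\mathcal S$ using (5.2).

- Those for which $S(T)$ meets $F$ have probability at most $\lambda|F|$.
- Those for which $S(T)$ contains at least two of the $2(d-|F|)$ sides of free coordinates have probability at most $\lambda(d-|F|)$.
- The remaining ones lie in $A(\ell)$ for a side $\ell$ of a free coordinate. Sides which are not eligible contribute at most $2d\cdot\delta/d$, and eligible sides at most $2\delta d\lambda$.

The total is at most $d\lambda+4\delta=1-3\delta$. □

Now draw a random tree of rectangles. Its root is drawn from $p$ conditioned on $A_0$. For each $\ell\in F$ with $\bar\ell\in S(T)$, a node $T$ gets one child, drawn from $p$ conditioned on $A(\ell)$. If $T\in A(\ell)$, then $S(T)$ consists of $\ell$ and of opposites of sides added in earlier rounds. So the depth is at most $1/\delta$.

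**Proposition 5.3** *The expected number of nodes equal to a given rectangle $T$ is at most $Kp(\{T\})$.*

**Proof.** We show that depth $j$ contributes at most $\delta^{-j-1}p(\{T\})$. For $j=0$ this follows from Proposition 5.2. If it holds for $j$, then by (5.2) the expected number of draws from $A(\ell)$ at depth $j+1$ is at most $\delta^{-j-1}/d$. Each of them gives $T$ with probability at most $p(\{T\})d/\delta$. Finally, $T$ lies in at most one $A(\ell)$ with $\ell\in F$, since $T\in A(\ell)$ implies $S(T)\cap F=\{\ell\}$. □

Let $V$ be the set of sides cut by some node.

**Proposition 5.4** *If $V\subseteq C$, then every $x\in B(C)$ lies in some node.*

**Proof.** Let $O$ contain $(i,+)$ if $x_i\ge o_i$, and $(i,-)$ otherwise. Walk down from the root. As long as the current node $T$ has a side $\bar\ell\in S(T)\cap O$ with $\ell\in F$, move to the child drawn from $A(\ell)$. The only side in the clause of that child outside $\bar F$ is $\ell$, and $\ell\notin O$. So the walk ends at a node with $S(T)\cap O=\emptyset$.

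This node contains $x$. Consider a coordinate with $x_i\ge o_i$, the other case being symmetric. Then $x_i\ge t_i^-$. If $T$ does not cut $(i,+)$, then $x_i\le g_i^+\le t_i^+$. If it does, then $(i,+)\in C$, so $x_i\le w_i^+\le t_i^+$. □

By Proposition 5.3, $\mathbf E|V|\le2d\cdot Kr\le2Kk$. Independently of the tree, put each side into $C$ independently with probability $\eta$. Jensen's and Chebyshev's inequalities give

$$\Pr[V\subseteq C]=\mathbf E\,\eta^{|V|}\ge\eta^{2Kk},\qquad\Pr\big[|C|>\delta d/k^2\big]\le\frac{2k^2}{\delta d}.$$

By (5.1) there is a fixed $C$ with $|C|\le\delta d/k^2$ and $\Pr[V\subseteq C]\ge Kr$. For $x\in B(C)$, the expected number of nodes containing $x$ is at least $Kr$ by Proposition 5.4. It is at most $Kp(x)$ by Proposition 5.3. Hence $p(x)\ge r$. □

## 6 Up to $d$ rectangles (Proof of Theorem 3.2)

### 6.1 Reduction to orthants

Let $D=2d$. Represent a point $x$ by $(x,-x)\in\mathbf Z^D$, and a rectangle with corners $t^-,t^+$ by $t=(t^+,-t^-)$. Membership then becomes the coordinatewise relation $x\le t$. Conversely, the points of $X$ below any $y\in\mathbf Z^D$ form a rectangle.

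In this section and the next we therefore use the following setting. There is a finitely supported distribution $p$ of vectors $t\in\mathbf Z^D$, and we write $p(y)=\Pr[y\le t]$. There is a finite nonempty set $P\subset\mathbf Z^D$ with $p(x)\ge1-r$ for all $x\in P$. A *$k$-cover* is a list $y^1,\dots,y^k$ with $p(y^j)\ge r$ such that every $x\in P$ lies below some $y^j$. If $k$-covers always exist, then $\rho_k\ge r$.

Let $g$ be the coordinatewise maximum of $P$. Then $\Pr[t_i<g_i]\le r$ for each $i$. So $g$ alone is a cover when $r\le1/(D+1)$.

We need a sampling lemma, proved by the usual compression argument [LW86].

**Lemma 6.1** *Let $Y,Y^1,\dots,Y^k$ be independent, identically distributed vectors in $\mathbf Z^D$. Let $b\le k/2$ be a nonnegative integer and let $\alpha>0$. With probability at least $1-(Dk+1)^be^{-\alpha k/16}$ the following holds. For every $x$ and every set $J$ of at most $b$ coordinates with $\Pr[Y_J\ge x_J]\ge\alpha$, at least $\alpha k/4$ indices $j$ satisfy $Y^j_J\ge x_J$.*

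**Proof.** For each $i\in J$ for which some $Y_i^j<x_i$, list a pair $(i,j)$ with the largest such value. Consider the condition that $Y_i>Y_i^j$ for all listed pairs. It is implied by $Y_J\ge x_J$, and the two conditions are equivalent on the sample.

There are at most $(Dk+1)^b$ lists. Fix one, and condition on the vectors it names. If its condition has probability at least $\alpha$, then the expected number of other vectors satisfying it is at least $\alpha k/2$. By Chernoff's bound, fewer than $\alpha k/4$ do so with probability at most $e^{-\alpha k/16}$. □

The main lemma of this section is the following.

**Lemma 6.2** *There are constants $c>0$ and $D_0$ with this property. If $D\ge D_0$, $k\le D^{1/4}$, $L=(\log D)/10$ and $rD\le cL\log(1+k/L)$, then a $k$-cover exists.*

It implies the lower bound of Theorem 3.2. For $D<D_0$ use $\rho_k\ge1/(D+1)$. For $D^{1/4}<k\le d$ use only $\lfloor D^{1/4}\rfloor$ rectangles, which changes the claimed bound by at most a constant factor.

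### 6.2 Construction of the cover

Throughout, $c$ is sufficiently small and $D_0$ is sufficiently large. Set

$$s=rD,\qquad\sigma=\frac sL,\qquad M=\frac Lr,\qquad\gamma=2+2\log\Big(1+\frac kL\Big),\qquad\alpha=\frac{e^{-9\sigma}}2 .$$

We may assume $s\ge1/2$, since otherwise $g$ is a cover. As $s\le ck$, it follows that $k\ge1/(2c)$ is large and that $r\le k/D$. Moreover

$$\alpha k\ge4000\,\gamma s.\tag{6.1}$$

To see this put $z=k/L$. Then $\alpha k\ge Lz/(2\sqrt{1+z})$ and $\gamma s\le2cL(1+\log(1+z))\log(1+z)$. The function $(1+\log(1+z))\log(1+z)\sqrt{1+z}/z$ is bounded on $(0,\infty)$, so (6.1) holds for small $c$.

We first choose a distribution on $P$ under which no heavy point has many unusually large coordinates. For a distribution $\nu$ on $P$ write $u_i(a)=M\nu\{z:z_i\ge a\}$. Let

$$h(u)=\frac{e^{1-u/\gamma}}{\gamma}+\frac{e^{1-u/(4L)}}{4L}-\log(1-e^{-u/2}),\qquad h(0)=\infty.$$

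This function is decreasing, and $\int_0^\infty h=2e+\pi^2/3<9$.

**Proposition 6.3** *There is a distribution $\nu$ on $P$ such that*

$$\sum_{i=1}^Dh(u_i(x_i))\le9\sigma\quad\text{for all }x\in P.\tag{6.2}$$

**Proof.** Let $\tilde h=\min\{h,10\sigma\}$ and $f_\nu(x)=\sum_i\tilde h(u_i(x_i))$, which is continuous in $\nu$. Map $\nu$ to the set of distributions supported on the maximizers of $f_\nu$ in $P$. This map has a closed graph and nonempty convex values, so it has a fixed point $\nu$ by Kakutani's theorem [Kak41].

For $x$ drawn from $\nu$ we have $\Pr[u_i(x_i)\le M\theta]\le\theta$ for all $\theta\in[0,1]$. Hence

$$\max_{x\in P}f_\nu(x)=\mathbf E_{x\sim\nu}f_\nu(x)\le D\int_0^1\tilde h(M\theta)\,d\theta\le 9D/M=9\sigma.$$

In particular no term is truncated, which gives (6.2). □

Fix this $\nu$. Let $w_i$ be the largest integer $a$ with $u_i(a)>4L$, and let $R(t)=\{i:t_i<g_i\}$. Call $t$ *good* if

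$$\nu\{z:z\not\le t\}\le4r\quad\text{and}\quad|R(t)|\le4s.$$

By Markov's inequality, $t$ is good with probability at least $1/2$. A good $t$ satisfies $w\le t$, because $\nu\{z:z_i\ge w_i\}>4r$ for every $i$.

The cover is constructed in three steps.

1. Independently for $j=1,\dots,k$, draw $t^j$ from $p$ conditioned on being good. Form $Z^j$ by including each $z\in P$ with $z\le t^j$ independently with probability $1-e^{-M\nu(z)}$. Let $U^j$ be the coordinatewise maximum of $Z^j\cup\{w\}$. Then $U^j\le t^j$.
2. Let $N_i(a)=|\{j:U_i^j<a\}|$ and $\ell_1=\lceil2\log k\rceil$. Call coordinate $i$ *crowded* if there are integers $a$ and $1\le\ell\le\ell_1$ with $u_i(a)\ge\ell$ and $N_i(a)>1+20ke^{-\ell/2}$.
3. Set $y_i^j=g_i$ if $i$ is crowded, and $y_i^j=U_i^j$ otherwise.

### 6.3 Analysis and proof of Lemma 6.2

**Proposition 6.4** *For all $i,j,a$, all $x\in P$ and all sets $J$ of coordinates,*

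$$\Pr[U^j_i<a]\le e^{-u_i(a)}+2r,\qquad\Pr[U^j_J\ge x_J]\ge(1-4r|J|)\,e^{-9\sigma}.$$

**Proof.** Let $u=u_i(a)$, which we may assume positive, and let $\theta=\nu(z\not\le t^j\mid z_i\ge a)$. Each $z\in P$ has $\Pr[z\not\le t^j]\le2r$, so $\mathbf E\theta\le2r$. Given $t^j$, the probability that $Z^j$ has no element with $z_i\ge a$ is

$$e^{-u(1-\theta)}\le(1-\theta)e^{-u}+\theta.$$

This gives the first bound.

For the second take $a=x_i$ for each $i\in J$. With probability at least $1-4r|J|$, all the corresponding $\theta$ are at most $1/2$. Given $t^j$, the events $U_i^j\ge x_i$ are increasing events of independent bits, so they are positively correlated [Har60]. For such $t^j$ their intersection has probability at least $\prod_{i\in J}(1-e^{-u_i(x_i)/2})$, which is at least $e^{-9\sigma}$ by (6.2). □

**Proposition 6.5** *With probability at least $0.8$, $p(y^j)\ge r$ for all $j$.*

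**Proof.** We first show that $y^j\le t^j$ is likely for all $j$. This can fail only if some $R(t^j)$ contains a crowded coordinate.

Fix $i,j,\ell$ and condition on $(t^j,Z^j)$. It suffices to test the largest $a$ with $u_i(a)\ge\ell$. Since $2r\le e^{-\ell_1}$, each of the other $k-1$ vectors has $U_i<a$ independently with probability at most $2e^{-\ell}$. Put $\xi=ke^{-\ell/2}\ge1/2$. By Chernoff's bound, more than $20\xi$ of them do so with probability at most

$$\Big(\frac{2eke^{-\ell}}{20\xi}\Big)^{20\xi}\le e^{-20\xi(1+\ell/2)}\le e^{-10(\log\xi+\ell/2)}=k^{-10}.$$

Summing over $j$, $i\in R(t^j)$ and $\ell$ gives at most $k\cdot4s\cdot\ell_1k^{-10}\le0.1$.

Next compare the law of $(t^j,Z^j)$ with a reference law. In it, $t^j$ is drawn from $p$, and independently every $z\in P$ enters $Z^j$ with probability $1-e^{-M\nu(z)}$. For a good $t$, the reference probability that all of $Z^j$ lies below $t$ is at least $e^{-4rM}=e^{-4L}$. So the true law has density at most $2e^{4L}$ with respect to the reference law.

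The vector $y^j$ is a function of $Z^1,\dots,Z^k$, so under the reference law it is independent of $t^j$. Therefore, under the true law,

$$\Pr[\,y^j\le t^j\text{ and }p(y^j)<r\,]\le2e^{4L}r.$$

The sum over $j$ is at most $2k^2D^{-0.6}\le2D^{-0.1}\le0.1$. □

**Proposition 6.6** *With probability at least $0.9$, every $x\in P$ lies below some $y^j$.*

**Proof.** Let $J(x)=\{i:u_i(x_i)\le\gamma\}$. By (6.2), $|J(x)|\le b:=\lfloor9\sigma\gamma\rfloor$. By (6.1), $b\le k/2$, and so $4rb\le1/2$. Proposition 6.4 now gives $\Pr[U^j_{J(x)}\ge x_{J(x)}]\ge\alpha$. The failure probability in Lemma 6.1 is at most

$$D^{2b}e^{-\alpha k/16}\le e^{180\gamma s-250\gamma s}\le0.1.$$

Outside this event, each $x\in P$ has at least $\alpha k/4\ge1000\gamma s$ indices $j$ with $U^j_{J(x)}\ge x_{J(x)}$.

Suppose that $x\not\le y^j$ for one of these indices. Then $U_i^j<x_i$ for some coordinate $i\notin J(x)$ which is not crowded. As $x_i>w_i$, the number $u=u_i(x_i)$ satisfies $\gamma<u\le4L$. Taking $\ell=\min\{\lfloor u\rfloor,\ell_1\}$ in the definition of a crowded coordinate, we get

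$$N_i(x_i)\le33\,(ke^{-u/2}+1)\le33\,\big(Le^{1-u/\gamma}+e^{1-u/(4L)}\big)\le66\,\gamma L\,h(u).$$

Here we used $ke^{-\gamma/2}\le L$ and $\gamma\ge2$. By (6.2), all such coordinates together exclude at most $594\gamma s$ indices. So some index remains. □

Lemma 6.2 follows from Propositions 6.5 and 6.6.

## 7 Many rectangles (Proof of Theorem 3.3)

We keep the setting of Section 6.1. For large $k$ it is enough to sample the cover from the distribution given by the next lemma.

**Lemma 7.1** *If $0<r\le2^{-8}$, there is a random vector $Y$ such that for every $x\in P$*

$$\Pr[\,x\le Y\text{ and }p(Y)\ge r\,]\ge\frac14\exp\Big(-\frac{1536\,rD}{\log(1/r)}\Big).$$

### 7.1 Construction of $Y$

Let $m=\lceil48D/\log(1/r)\rceil+1$ and $p_0=p$. For $i=1,\dots,D$ do the following.

1. For $\ell=1,2,\dots$ let $v_\ell$ be the largest integer with $p_{i-1}\{t:t_i<v_\ell\}\le2^{-\ell}$. This sequence is nonincreasing and eventually equals the smallest possible value of $t_i$. For $t$ in the support of $p_{i-1}$, let $\hat t_i$ be the largest $v_\ell\le t_i$.
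2. Draw $m$ independent samples from $p_{i-1}$, and let $Y_i$ be the minimum of their rounded values $\hat t_i$.
3. Let $p_i$ be the conditional distribution of the first of these samples given $Y_i$.

Thus $p_i$ is determined by $Y_1,\dots,Y_i$. The rounding is what removes the dependence on $n$. The next two propositions hold for any fixed history $Y_1,\dots,Y_{i-1}$.

**Proposition 7.2** *For every integer $a$, $\ p_{i-1}\{\hat t_i<a\}\le2\,p_{i-1}\{t_i<a\}$.*

**Proof.** Let $\theta=p_{i-1}\{t_i<a\}$. The cases $\theta=0$ and $\theta>1/2$ are immediate. Otherwise choose $\ell\ge1$ with $2^{-\ell-1}<\theta\le2^{-\ell}$. Then $a\le v_\ell$, so $\hat t_i<a$ implies $t_i<v_\ell$. This has probability at most $2^{-\ell}<2\theta$. □

**Proposition 7.3** *Conditioned on any event $Y_i\ge a$ of positive probability, $Y_i$ has entropy at most $6$.*

**Proof.** After the conditioning, the samples are independent with law $q=p_{i-1}(\,\cdot\mid\hat t_i\ge a)$. Let $\ell_0=\sup\{\ell:v_\ell\ge a\}$, possibly infinite. Passing to $q$ removes a lower tail of probability at most $2^{-\ell_0}$. Put $\ell^*=\min\{\ell_0,\lceil\log_2m\rceil\}$ and let $j\ge1$.

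The event $Y_i<v_{\ell^*+j}$ is impossible if $\ell^*=\ell_0$. Otherwise it has probability at most $m2^{-\ell^*-j}\le2^{-j}$.

If $\ell=\ell^*-j\ge1$, then the maximality of $v_\ell$ gives

$$q\{t_i\le v_\ell\}\ge2^{-\ell}-2^{-\ell_0}\ge2^{j-2}/m.$$

Hence $Y_i>v_\ell$ has probability at most $\exp(-2^{j-2})\le4\cdot2^{-j}$.

So we can write $Y_i=v_{\ell^*+N}$ with $\Pr[|N|>j]\le5\cdot2^{-j}$, and therefore $\mathbf E|N|\le6$. Comparison with the distribution $2^{-|N|}/3$ on the integers bounds the entropy by $\log3+6\log2<6$. □

### 7.2 Analysis and proof of Lemma 7.1

Fix $x\in P$. Given a history $y_1,\dots,y_{i-1}$, let $e_i=p_{i-1}\{\hat t_i<x_i\}$. Let $K_i$ be the law of $Y_i$ given this history and $Y_i\ge x_i$; if $e_i=1$, omit the last condition.

We consider an auxiliary experiment, with probabilities denoted by $\Pr^*$. Draw a single vector $t$ from $p$ and declare it *alive*. For $i=1,\dots,D$:

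- If $t$ is alive and $\hat t_i<x_i$, then $t$ dies.
- If $t$ is still alive, draw $m-1$ further samples from $p_{i-1}(\,\cdot\mid\hat t_i\ge x_i)$. Let $y_i$ be the minimum of the $m$ rounded values, including that of $t$.
- If $t$ is dead, draw $y_i$ from $K_i$.

Conditioning a minimum to be at least $x_i$ is the same as conditioning each sample separately. By induction it follows that, given $y_1,\dots,y_i$ and that $t$ is alive after step $i$, the law of $t$ is $p_i$. It also follows that $y_i$ has law $K_i$ given the history, whether or not $t$ survives step $i$.

**Proposition 7.4** *$\Pr^*[\,t\text{ survives all steps and }\sum_ie_i\le16r\,]\ge7/8-2r$.*

**Proof.** Let $E$ be the sum of $e_i$ over the steps which $t$ enters alive. By Proposition 7.2,

$$\Pr{}^*[t\text{ dies}]=\mathbf E^*E\le2\sum_i\Pr{}^*[\,t\text{ enters step }i\text{ alive and }t_i<x_i\,].$$

The events in the sum are disjoint, and each implies $x\not\le t$. So the right-hand side is at most $2r$. Now apply Markov's inequality to $E$. □

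**Proposition 7.5** *$\Pr^*[\,y\le t\text{ and }p(y)<r\,]\le1/4$.*

**Proof.** We bound the mutual information $I(t;y)$. Condition on $y_1,\dots,y_{i-1}$. Whether $t$ survives step $i$ is then a function of $t$, and is independent of $y_i$.

If $t$ is dead, $y_i$ carries no information about it. If $t$ survives, $y_i$ is a symmetric function of $m$ independent, identically distributed samples, one of which is $t$. By independence, the mutual informations between $y_i$ and the single samples sum to at most the entropy of $y_i$. So each is at most $6/m$ by Proposition 7.3. The chain rule gives

$$I(t;y)\le6D/m\le\tfrac18\log(1/r).$$

If $t$ and $y$ were independent with the same marginals, the event in question would have probability at most $r$. Let $\beta$ be its true probability. The data processing inequality gives $\beta\log(1/r)-\log2\le I(t;y)$. Since $r\le2^{-8}$, we get $\beta\le1/4$. □

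If $t$ survives, then $x\le y\le t$. By the last two propositions, the set

$$\mathcal Y=\Big\{y:\ x\le y,\ \ p(y)\ge r,\ \ \sum_ie_i\le16r\Big\}$$

has $\Pr^*[\mathcal Y]\ge1/2$. For each $y\in\mathcal Y$,

$$\Pr[Y=y]=\Pr{}^*[y]\prod_i(1-e_i)^m\ge\Pr{}^*[y]\,e^{-32rm}.$$

Since $32rm\le1536\,rD/\log(1/r)+1/4$, summing over $\mathcal Y$ proves Lemma 7.1. □

**Proof of Theorem 3.3.** If $d\le k<2^{20}D^2$, the claimed value is $O(\log^2d/d)$. The lower bound then follows from $\rho_k\ge\rho_d$ and Theorem 3.2.

Let $k\ge2^{20}D^2$, and put $r=c\,\frac\kappa d\log\frac{2d}\kappa$ for a small absolute constant $c>0$. Since $\log z\le\sqrt z$, we have $r\le2c\sqrt{\kappa/(2d)}$. Hence $r\le2^{-8}$ and $\log(1/r)\ge\frac12\log(2d/\kappa)$. This gives

$$\frac{1536\,rD}{\log(1/r)}\le6144\,c\kappa\le\frac{\log k}4.$$

Take $Y$ from Lemma 7.1, and replace it by a fixed element of $P$ whenever $p(Y)<r$. Apply Lemma 6.1 with $b=D$ and $\alpha=k^{-1/4}/4$. We have

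$$D\log(Dk+1)\le2^{-10}\sqrt k\cdot2\log k\le k^{3/4}/128<\alpha k/16.$$

So $k$ independent copies of $Y$ form a $k$-cover with positive probability. □

## 8 Proof of Theorem 2.1

Let $r<\rho$ and $\beta=r/\rho$. Give every target the initial weight $1$. In each round, propose a hypothesis which is $\rho$-safe for the normalized weights. Then multiply by $\beta$ the weight of every target for which the CE is noisy.

These targets carry at least a fraction $\rho$ of the total weight. So each round multiplies the total by at most $1-(\rho-r)$. If at most $rQ$ of $Q$ CEs are noisy for some target, then (with $0^0=1$)

$$\beta^{rQ}\le|\mathcal T|\,e^{-(\rho-r)Q}.$$

The bound on $Q$ follows from

$$\rho-r+r\log\frac r\rho=\int_r^\rho\log\frac\rho u\,du\ge\frac{(\rho-r)^2}{2\rho}.$$

For the other direction, the definition and compactness give

$$\rho=\min_p\ \max_{H\in\mathcal H}\ \min_{x\in X}\ p\{T:x\notin H\triangle T\}.$$

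The adversary fixes a minimizing $p$ and answers each hypothesis with a minimizing $x$. After $Q$ rounds, the expected number of noisy CEs for a target drawn from $p$ is at most $\rho Q$. So for every $Q$ some target has at most $\rho Q$ noisy CEs. □

## 9 Conclusion

Auer's threshold $1/(d+1)$ is the first point of a trade-off between the size of the hypotheses and the tolerable noise. For unions of $k$ rectangles we have determined this trade-off up to absolute constants for all $k$, and with the exact leading constant when $k\log k=o(\log d)$. We leave open the leading constant for larger $k$, and whether these rates can be tolerated in time polynomial in $d$, $k$ and $\log n$.
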